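\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{A local time proof of the exact bandit formula\\ for the risk-volatility tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Hongler and Rivier computed the Gittins index of a diffusion obtained from another one by a Doob change of measure. Their proof rests on Karatzas' solution of a family of optimal stopping problems. We derive the formula directly from the definition of the index, by one application of Tanaka's formula. The resulting identity does not involve the reward, and it gives both the upper and the lower bound. The argument covers every bounded non-decreasing reward and every non-exploding drift of the given form. We also shorten the comparison between a Brownian arm and a super-diffusive arm, and show that the two thresholds of Hongler and Rivier can be taken equal.
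\end{abstract}

\noindent{\bf MSC2020 classification code:} 60G40, 60J55, 60J60, 93E20.

\section{The problem, its background and the results}

\subsection{Introduction}

You hold an asset whose payout rate increases with its level, and you may part with it whenever you like. How high can you push your average payout? Since higher levels are always better, one suspects that the method should not depend on the payout function: sell as soon as the asset slips below its starting point. The time spent at the various levels should then be distributed as favorably as possible, in the sense of stochastic order. We prove this statement directly, and the best average payout follows by integration.

Up to normalization, this best average is the index of Gittins \cite{G}. In a multi-armed bandit it is optimal to play an arm of largest index; see \cite{K,M,EK} for continuous time. Karatzas \cite{K} computed the index of a diffusion with an increasing reward, under bounds on the derivative of the drift. He offers the player a retirement payment, solves the resulting free boundary problem for each value of the payment, and locates the value at which the player is indifferent. Kaspi and Mandelbaum \cite{KM} approach indices through excursion theory. Bank and Baumgarten \cite{BB} treat regular diffusions and non-monotone rewards, using Laplace transforms of passage times and the concave envelopes of \cite{DK}; see also \cite{Kl}. Recently, Noba, P\'erez, Yamazaki and Zhang \cite{NPYZ} computed indices for arms that can be switched only at random times, using Snell's theory and pathwise comparison.

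The main result of Hongler and Rivier \cite[Theorem 3.1]{HR} describes how the index behaves under a change of probability measure. They quote Karatzas' theorem, rewrite it by variation of constants, and then transform the fundamental solutions and their Wronskians. The proof below replaces this whole chain, including the quoted theorem. It needs no value function, resolvent, passage time law or boundary classification, and it does not invoke the Markov property. Its inputs are the maximum principle on a half-line, which we prove in two lines, and the two textbook formulas for local time.

The individual ingredients are known. The conjugation of generators is Doob's, and is used in \cite[Lemma 3.2]{HR}. Stopping just below the starting point is the classical nearly optimal rule. Helmes and Stockbridge \cite{HS} recast stopping problems in terms of occupation measures. Tanaka's formula is applied to option payoffs by Carr and Jarrow \cite{CJ}, and local time calculus is central to the stopping theory of Lamberton and Zervos \cite{LZ}. What we have not found elsewhere is the use of a single identity, Lemma \ref{LEM:TANAKA}, to bound occupation measures from both sides and so obtain the index.

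\subsection{Model}

Fix a volatility $\sigma>0$, a discount rate $\alpha>0$ and a drift $\mu\in C^1(\R)$. Write
\[
\mathcal L_\gamma u:=\frac{\sigma^2}{2}u''+\mu u'-\gamma u,
\qquad W[f,g]:=fg'-f'g .
\]
Let $\Gamma\ge0$ and let $F>0$ solve $\mathcal L_\Gamma F=0$ on $\R$. The transformed arm is
\begin{equation}\label{SDE}
\dd X_t=m(X_t)\,\dd t+\sigma\,\dd W_t,\qquad m:=\mu+\sigma^2\frac{F'}{F},
\end{equation}
where $(W_t)$ is a Wiener process for the underlying filtration. We assume throughout that $X$ does not explode. The choice $\Gamma=0$, $F=1$ gives back the drift $\mu$. The choice $\mu=0$, $F(x)=\cosh(\sqrt{2\Gamma}\,x/\sigma)$ gives the dynamic mean-preserving spread (DMPS), which is the risky arm of \cite{HR}:
\begin{equation}\label{DMPS}
\dd X_t=\sigma\sqrt{2\Gamma}\,\tanh\Bigl(\frac{\sqrt{2\Gamma}}{\sigma}X_t\Bigr)\dd t+\sigma\,\dd W_t .
\end{equation}

\subsection{Results}

\begin{itemize}
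\item[a)] {\bf A direct proof of the change of measure formula.} Theorem \ref{THM:MAIN} contains \cite[Theorem 3.1]{HR} in full. Karatzas' formula is the case $\Gamma=0$, $F=1$, so it is proved along the way.

\item[b)] {\bf The DMPS index for every spread.} The proof uses no bound on $m'$. Hence Corollary \ref{COR:DMPS} holds without the restriction $\Gamma<\alpha/2$, as anticipated at the end of \cite{HR}. That Karatzas' hypotheses can be relaxed is known from the general theory \cite{BB}; here it takes no extra work.

\item[c)] {\bf One threshold between risk and volatility.} In the intermediate regime, \cite[Theorem 4.1]{HR} compares the Brownian and DMPS indices outside an interval $[x_-,x_+]$. Theorem \ref{THM:TAB} shows that they cross exactly once.
\end{itemize}

Section \ref{SEC:INDEX} recalls the index and the local time formulas. Section \ref{SEC:MAIN} proves the main theorem, and Section \ref{SEC:TAB} applies it to the two-armed bandit.

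\section{Gittins index and occupation measures of a diffusion}\label{SEC:INDEX}

We write $\E_x$ for expectation when $X_0=x$. Stopping times may be infinite, and terms carrying the factor $\ee^{-\alpha\tau}$ are zero on $\{\tau=\infty\}$.

\begin{Definition}[Gittins index]
For a bounded non-decreasing reward $h:\R\to\R$, the index of $X$ is
\[
M(x):=\sup_\tau\frac{\E_x\int_0^\tau \ee^{-\alpha t}h(X_t)\,\dd t}{1-\E_x\ee^{-\alpha\tau}},
\]
where $\tau$ ranges over the stopping times that are not almost surely zero.
\end{Definition}

Given $x$ and $\tau$, the discounted time spent above the level $y\in[-\infty,\infty)$ is
\[
T(y):=\E_x\int_0^\tau \ee^{-\alpha t}\,\one_{\{X_t>y\}}\,\dd t .
\]
Let $\nu_\tau$ be the normalized occupation measure, that is, the probability measure on $\R$ with $\nu_\tau(y,\infty)=T(y)/T(-\infty)$. Since $1-\E_x\ee^{-\alpha\tau}=\alpha T(-\infty)$, the definition says that
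\begin{equation}\label{INDEX}
\alpha M(x)=\sup_\tau\int h\,\dd\nu_\tau .
\end{equation}

We use the occupation times formula and the It\^o--Tanaka formula \cite[Chapter VI, Corollary 1.6 and Theorem 1.5]{RY} in the following form. Let $L^y_t$ be the local time of $X$ at $y$, which is continuous and non-decreasing in $t$. Almost surely, for all $t\ge0$ and $y\in\R$,
\begin{equation}\label{OCC}
\sigma^2\int_0^t\one_{\{X_s>y\}}\,\dd s=\int_y^\infty L^z_t\,\dd z .
\end{equation}
If $f$ vanishes on $(-\infty,y]$ and is $C^2$ on $[y,\infty)$, then
\begin{equation}\label{TANAKA}
\dd f(X_t)=\one_{\{X_t>y\}}\Bigl(f'(X_t)\,\dd X_t+\frac{\sigma^2}{2}f''(X_t)\,\dd t\Bigr)+\frac12f'(y+)\,\dd L^y_t .
\end{equation}

\section{The index after a change of probability measure}\label{SEC:MAIN}

\begin{thm}[Change of measure formula]\label{THM:MAIN}
Let $\varphi,\eta$ solve $\mathcal L_{\alpha+\Gamma}u=0$ on $\R$, with $W[\varphi,\eta]$ nowhere zero and $\varphi(x)\to0$ as $x\to+\infty$. For every bounded non-decreasing $h$, the index of the arm in Eq.\eqref{SDE} is
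\begin{equation}\label{MAIN}
M(x)=\frac{W[\varphi,\eta](x)}{W[\varphi,F](x)}\int_x^\infty\frac{2h(s)\varphi(s)F(s)}{\sigma^2\,W[\varphi,\eta](s)}\,\dd s,\qquad x\in\R .
\end{equation}
\end{thm}

\begin{rmk}
Our $F,\varphi,\eta$ are the functions $F_\Gamma,\varphi_{\alpha+\Gamma},\eta_{\alpha+\Gamma}$ of \cite[Theorem 3.1]{HR}. The hypothesis $0<\alpha_0<\alpha-m'<b$ made there forces $m$ to be Lipschitz, so $X$ does not explode. The admissible rewards of \cite{HR} are bounded and increasing. That theorem is therefore a special case of this one.
\end{rmk}

We need two lemmas, one from calculus and one from probability. Put
\[
w:=W[\varphi,\eta],\qquad \psi:=\frac{\varphi}{F},\qquad D:=\frac{W[\varphi,F]}{w}=-\frac{F^2\psi'}{w}.
\]
Changing the sign of $\varphi$ or of $\eta$ does not affect Eq.\eqref{MAIN}. We may thus assume that $\varphi$ is positive somewhere and that $w>0$.

\begin{lem}\label{LEM:ODE}
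On $\R$ we have $\psi>0$, $\psi'<0$, $D>0$ and
\begin{equation}\label{ODE}
\frac{\sigma^2}{2}\psi''+m\psi'=\alpha\psi,
\qquad
D'=-\frac{2\alpha\varphi F}{\sigma^2w}=\frac{2\alpha\psi}{\sigma^2\psi'}\,D .
\end{equation}
\end{lem}

\begin{proof}
The first equation is $\mathcal L_{\alpha+\Gamma}(F\psi)=0$, expanded by the product rule using $\mathcal L_\Gamma F=0$. The equations for $\varphi,\eta,F$ also give
\[
\frac{\sigma^2}{2}w'=-\mu w,\qquad \frac{\sigma^2}{2}W[\varphi,F]'=-\mu W[\varphi,F]-\alpha\varphi F,
\]
and hence the first expression for $D'$.

For the signs we use the maximum principle: if $u(a)=0$, $\limsup_{+\infty}u\le0$, and $\mathcal L_\Gamma u>0$ wherever $u>0$, then $u\le0$ on $[a,\infty)$. Indeed, otherwise $u$ has a positive interior maximum, at which $\mathcal L_\Gamma u\le0$.

Now $\mathcal L_\Gamma\varphi=\alpha\varphi$. If $\varphi(a)=0$, the principle applied to $\pm\varphi$ gives $\varphi=0$ on $[a,\infty)$, contradicting $w>0$. So $\varphi>0$. For any $a$, the principle applied to $\varphi-\psi(a)F$ then gives $\psi\le\psi(a)$ on $[a,\infty)$. Thus $\psi'\le0$ and $D\ge0$. Since $D'<0$, in fact $D>0$ and $\psi'<0$. The second expression for $D'$ follows from $D=-F^2\psi'/w$.
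\end{proof}

For $y\in\R$ define
\[
f_y(z):=\bigl(\psi(y)-\psi(z)\bigr)^+ .
\]
By Lemma \ref{LEM:ODE}, $f_y$ vanishes on $(-\infty,y]$, equals $\psi(y)-\psi$ on $[y,\infty)$, and satisfies $0\le f_y\le\psi(y)$.

\begin{lem}\label{LEM:TANAKA}
For every $x$ and every stopping time $\tau$, the function $T$ is absolutely continuous, and for almost every $y$,
\begin{equation}\label{KEY}
f_y(x)-\E_x\bigl[\ee^{-\alpha\tau}f_y(X_\tau)\bigr]
=\frac{\sigma^2}{2}\,|\psi'(y)|\,D(y)\,\Bigl(\frac TD\Bigr)'(y).
\end{equation}
\end{lem}

\begin{proof}
Let $\ell(y):=\E_x\int_0^\tau\ee^{-\alpha t}\,\dd L_t^y$. Take Eq.\eqref{OCC} at time $t\wedge\tau$, integrate against $\alpha\ee^{-\alpha t}\dd t$ and take expectations. By Tonelli's theorem, $\sigma^2T(y)=\int_y^\infty\ell(z)\,\dd z$. As $T\le1/\alpha$, it follows that $T$ is absolutely continuous, with $\ell=-\sigma^2T'$ almost everywhere.

By Eq.\eqref{ODE}, $\frac{\sigma^2}{2}f_y''+mf_y'-\alpha f_y=-\alpha\psi(y)$ on $(y,\infty)$. So Eq.\eqref{TANAKA} shows that
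\[
\ee^{-\alpha t}f_y(X_t)+\alpha\psi(y)\int_0^t\ee^{-\alpha s}\one_{\{X_s>y\}}\,\dd s-\frac12|\psi'(y)|\int_0^t\ee^{-\alpha s}\,\dd L^y_s
\]
is a local martingale. Take its expectation at $\tau\wedge\theta_n$, where $\theta_n\uparrow\infty$ are bounded localizing times, and let $n\to\infty$. Bounded convergence applies to the first term and monotone convergence to the two integrals. We get
\[
f_y(x)-\E_x\bigl[\ee^{-\alpha\tau}f_y(X_\tau)\bigr]=\alpha\psi(y)T(y)-\frac12|\psi'(y)|\,\ell(y).
\]
Substituting $\ell=-\sigma^2T'$ and, from Eq.\eqref{ODE}, $\alpha\psi=-\frac{\sigma^2}{2}|\psi'|D'/D$ gives Eq.\eqref{KEY}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:MAIN}]
The left-hand side of Eq.\eqref{KEY} is a difference of two non-negative terms. Each bound comes from making one of them vanish.

If $y\ge x$, the first term vanishes. So for every $\tau$ the function $T/D$ is non-increasing on $[x,\infty)$. Since $T(x)\le T(-\infty)$,
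\begin{equation}\label{UPPER}
\nu_\tau(y,\infty)\le\frac{D(y)}{D(x)},\qquad y\ge x .
\end{equation}

Next let $a<x$ and take $\tau=\tau_a:=\inf\{t:X_t\le a\}$. If $y\ge a$, the second term vanishes. So $T/D$ is non-decreasing on $[a,\infty)$. Since now $T(a)=T(-\infty)$,
\begin{equation}\label{LOWER}
\nu_{\tau_a}(y,\infty)\ge\frac{D(y)}{D(a)},\qquad y\ge a .
\end{equation}

Letting $y\to\infty$ in Eq.\eqref{LOWER} shows that $D$ decreases to $0$. Hence, for each $z\in\R$, there is a probability measure $\pi_z$ on $(z,\infty)$ with density $-D'/D(z)$, and its tail is $\pi_z(y,\infty)=D(y)/D(z)$ for $y\ge z$. Eqs.\eqref{UPPER} and \eqref{LOWER} say that every $\nu_\tau$ is stochastically smaller than $\pi_x$, and that $\nu_{\tau_a}$ is stochastically larger than $\pi_a$. As $h$ is non-decreasing, Eq.\eqref{INDEX} gives
\[
\int h\,\dd\pi_a\le\alpha M(x)\le\int h\,\dd\pi_x,\qquad a<x .
\]
The left-hand side is continuous in $a$. Letting $a\uparrow x$, we obtain
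\begin{equation}\label{AVERAGE}
M(x)=\frac1\alpha\int h\,\dd\pi_x=-\frac{1}{\alpha D(x)}\int_x^\infty h(s)D'(s)\,\dd s .
\end{equation}
By the definition of $D$ and Eq.\eqref{ODE}, this is Eq.\eqref{MAIN}.
\end{proof}

To compute an index it is now enough to know $D$ up to a constant factor.

\begin{cor}\label{COR:DMPS}
Let $\Gamma\ge0$, $A:=\sqrt{2\Gamma}/\sigma$ and $B:=\sqrt{2(\alpha+\Gamma)}/\sigma$. The index of the DMPS in Eq.\eqref{DMPS} is
\[
M(x)=\sum_{\pm}\frac{2}{2\alpha+\sigma^2(B\pm A)^2\ee^{\pm2Ax}}\int_0^\infty h\Bigl(x+\frac{z}{B\pm A}\Bigr)\ee^{-z}\,\dd z .
\]
For $\Gamma=0$ the arm is a Brownian motion, and $\pi_x(y,\infty)=\ee^{-\sqrt{2\alpha}\,(y-x)/\sigma}$ for $y\ge x$.
\end{cor}

\begin{proof}
The drift is bounded, so there is no explosion. Take $\mu=0$, $F=\cosh(Ax)$, $\varphi=\ee^{-Bx}$ and $\eta=\ee^{Bx}/(4B)$. Then $w=1/2$ and
\begin{equation}\label{DCOSH}
D(x)=(B+A)\ee^{-(B-A)x}+(B-A)\ee^{-(B+A)x}.
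\end{equation}
Thus $\pi_x$ is a mixture of two exponential laws shifted by $x$, with rates $B\pm A$ and weights $\bigl(1+\frac{B\pm A}{B\mp A}\ee^{\pm2Ax}\bigr)^{-1}$. Apply Eq.\eqref{AVERAGE} and $\sigma^2(B^2-A^2)=2\alpha$.
\end{proof}

\section{Allocation between the Brownian arm and the risky arm}\label{SEC:TAB}

Let $M^{(1)}$ be the index of a Brownian motion with volatility $\sigma_1>0$. Let $M^{(2)}$ be the index of the DMPS with volatility $\sigma_2>0$ and spread $\Gamma>0$. The index rule selects an arm according to the sign of $M^{(2)}-M^{(1)}$. As in \cite{HR}, we compare the two arms at a common level. Set
\[
\Delta(x):=M^{(2)}(x)-M^{(1)}(x),\qquad c_\pm:=\sqrt{1+\Gamma/\alpha}\pm\sqrt{\Gamma/\alpha}.
\]

\begin{thm}\label{THM:TAB}
Let $h$ be bounded, continuous and strictly increasing.
\begin{itemize}
\item[i)] If $\sigma_2/\sigma_1\le c_-$, then $\Delta<0$ on $\R$.
\item[ii)] If $\sigma_2/\sigma_1\ge c_+$, then $\Delta>0$ on $\R$.
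\item[iii)] If $c_-<\sigma_2/\sigma_1<c_+$, there is $x_*\in\R$ such that $\Delta<0$ on $(-\infty,x_*)$ and $\Delta>0$ on $(x_*,\infty)$.
\end{itemize}
\end{thm}

\begin{proof}
Take $A$, $B$ and $D$ from Corollary \ref{COR:DMPS} and Eq.\eqref{DCOSH}, with $\sigma=\sigma_2$. Put $B_0:=\sqrt{2\alpha}/\sigma_1$, so that $(B\pm A)/B_0=c_\pm\sigma_1/\sigma_2$. Define
\begin{align*}
Q(x)&:=\ee^{B_0x}D(x)=(B+A)\ee^{(B_0-B+A)x}+(B-A)\ee^{(B_0-B-A)x},\\
N(x)&:=\int_x^\infty\ee^{-B_0s}\,\dd h(s).
\end{align*}
The function $N$ is positive and decreasing. For either arm, Eq.\eqref{AVERAGE} can be written as $\alpha M(x)=h(x)+\int_x^\infty\pi_x(s,\infty)\,\dd h(s)$. Hence $J:=\alpha D\Delta$, which has the sign of $\Delta$, satisfies
\begin{equation}\label{JFORM}
J(x)=\int_x^\infty\bigl(Q(s)-Q(x)\bigr)\ee^{-B_0s}\,\dd h(s)=\int_x^\infty Q'(t)N(t)\,\dd t .
\end{equation}
Fubini's theorem applies in the last step because $\dd h$ is a finite measure and $\ee^{-B_0t}Q'(t)$ is bounded on $[x,\infty)$.

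In case i) we have $B_0\le B-A$, so $Q'<0$ and $J<0$. In case ii) we have $B_0\ge B+A$, so $Q'>0$ and $J>0$.

In case iii) the two exponents in $Q$ have opposite signs. So $Q$ is strictly convex, tends to $+\infty$ at both ends, and has a unique minimum point $x_1$. By Eq.\eqref{JFORM}, $J$ is continuous, positive on $[x_1,\infty)$ and strictly increasing on $(-\infty,x_1]$. For $x<x_1$,
\[
J(x)\le J(x_1)-N(x_1)\bigl(Q(x)-Q(x_1)\bigr),
\]
and the right-hand side tends to $-\infty$ as $x\to-\infty$. Hence $J$ has exactly one zero $x_*<x_1$, where it passes from negative to positive values.
\end{proof}

We end with two remarks on the thresholds. First, part iii) gives \cite[Theorem 4.1]{HR} with $x_-=x_+=x_*$. Solving $Q'(x_1)=0$ yields the bound
\[
x_*<x_1=\frac1{2A}\log\frac{(B-A)(B+A-B_0)}{(B+A)(B_0-B+A)} .
\]
This $x_1$ does not depend on $h$, and it is the upper threshold found in \cite{HR}.

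Second, the lower threshold must depend on the reward, although the notation of \cite{HR} leaves this dependence implicit. In case iii), fix any $x$ and choose $s_0>x$ with $Q(s_0)>Q(x)$. For $h(s)=\tanh(n(s-s_0))$, the first integral in Eq.\eqref{JFORM} tends to $2(Q(s_0)-Q(x))\ee^{-B_0s_0}>0$ as $n\to\infty$. Thus $x_*<x$ for large $n$.

\end{document}
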